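# A Short Proof of Optimal Safety for Constrained Differential Inclusions with Strictly Convex Costs

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of the optimal safety theorem of Ghanbarpour, Isaly, Sanfelice, and Dixon for differential inclusions on a closed state set. The feedback minimizes a real-valued convex cost, strictly convex in the input, over a continuous constraint map with nonempty, closed, and convex values. Either the cost is sublevel bounded in the input or these values are bounded. We show that the feedback is continuous, and that it is safe if the constraint enforces a nonsmooth barrier inequality just outside the safe set. Continuity comes from one explicit convex combination, with no maximum theorem, horizon function, or preliminary bound on the minimizers. The argument avoids an invalid convexity step in the original proof and gives continuity up to the boundary of the state set.

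## I. Introduction

Barrier functions reduce safety, which is a property of trajectories, to an inequality that can be tested state by state. The idea goes back to Nagumo [1]. For systems with inputs it leads to control barrier functions (CBFs) [2] and to feedback laws that choose the cheapest input satisfying the inequality [3]. Nonsmooth barrier functions are treated in [4], [5], and continuity of optimization-based safe feedback in [6], [7].

Ghanbarpour, Isaly, Sanfelice, and Dixon [8] study the system

$$\dot x\in F(x,u)\qquad (x,u)\in C:=C_x\times C_u\subset\mathbb R^n\times\mathbb R^m \tag{1}$$

under feedback laws of the form

$$\kappa^*(x)=\operatorname*{arg\,min}_{u\in D(x)}\ \mathcal L(x,u). \tag{2}$$

Here $\mathcal L$ is real valued, convex, and strictly convex in $u$, and $D$ is a continuous map of safe inputs with nonempty, closed, and convex values. Their main result [8, Theorem 2] states that $\kappa^*$ is safe and is continuous on $\operatorname{int}(C_x)$, provided that $\mathcal L$ is sublevel bounded in $u$ or $D$ has bounded values. Its full hypotheses are listed in Remark 2.

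The main difficulty is to keep the minimizers from escaping to infinity as the state varies. The proof in [8] adds the indicator of the graph of $D$ to the cost. It then passes from sublevel boundedness to level coercivity and to a horizon function, and applies the parametric result [9, Corollary 7.43]. That result requires joint convexity in $(x,u)$, which the hypotheses do not provide (Example 1).

The classical alternatives also need a preparatory stage. Berge's theorem [10] requires compact values, so one first truncates $D$, as in [6], and must then verify that the truncated map is continuous. Hogan [11] shows separately that the solution map has closed graph and that convexity makes it locally bounded; see also [12], [13].

We remove this stage. Each minimizer is replaced by a damped copy that is feasible and bounded by construction. The copies converge by uniqueness, and inverting the damping shows that the minimizers converge.

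**Contributions.**

1. In Lemma 2, we prove in this way that (2) is continuous whenever the minimizer exists and is unique, $\mathcal L$ is continuous and convex in $u$, and $D$ is continuous with convex values.
2. In Theorem 2, we obtain [8, Theorem 2] in full from Lemma 2 and a direct invariance argument (Lemma 1). Continuity holds on all of $C_x$, and the regularity and convexity assumptions on $F$ are not needed.
3. In Theorem 1, which the main proof does not use, we also recover the existence result [8, Theorem 1]. We keep its assumptions on the system but require strictly safe inputs only on the boundary of the safe set.

The contribution lies in the proof rather than in the statements of the two lemmas. Lemma 2 follows from the theory in [11], and moving along a segment toward an escaping point is a classical device in convex analysis. Lemma 1 is the usual exit-time argument, as in [4], [5], written out to show how little it needs. The patching in Theorem 1 is that of Artstein [14].

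Sections II and III fix the setting. Section IV treats safety, Section V treats continuity, and Section VI combines them. The three standard facts that we quote are stated in the Appendix.

**Notation.** We write $|\cdot|$ and $\langle\cdot,\cdot\rangle$ for the Euclidean norm and inner product, and $\mathbb B$ for the closed unit ball. The interior, closure, and boundary of a set $S$ are $\operatorname{int}(S)$, $\operatorname{cl}(S)$, and $\partial S$. A double arrow $\rightrightarrows$ marks a set-valued map. Continuity on a set is always relative to that set.

## II. Preliminaries

### A. Basic Definitions

**Definition 1.** (Semicontinuity) A map $D:X\rightrightarrows\mathbb R^m$ with nonempty values, defined on a subset $X$ of a Euclidean space, is

- *outer semicontinuous* if $x_k\to x$ in $X$, $u_k\in D(x_k)$, and $u_k\to u$ imply $u\in D(x)$;
- *lower semicontinuous* if, whenever $x_k\to x$ in $X$ and $u\in D(x)$, there are $v_k\in D(x_k)$ with $v_k\to u$;
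- *upper semicontinuous* if, given $x\in X$ and $\varepsilon>0$, we have $D(y)\subset D(x)+\varepsilon\mathbb B$ for all $y\in X$ near $x$;
- *continuous* if it is outer and lower semicontinuous.

These are the notions of [8], with lower semicontinuity in its equivalent sequential form.

**Definition 2.** (Sublevel boundedness) We call $f:\mathbb R^m\to\mathbb R$ *sublevel bounded* when all the sets $\{u:f(u)\le\alpha\}$, $\alpha\in\mathbb R$, are bounded.

**Definition 3.** (Clarke generalized gradient) For a locally Lipschitz $B:\mathbb R^n\to\mathbb R$, the set $\partial_CB(x)$ is the convex hull of all limits of $\nabla B(x_k)$, where $x_k\to x$ through points of differentiability.

### B. Differential Inclusions

A feedback $\kappa:C_x\to C_u$ turns (1) into

$$\Sigma_\kappa:\quad \dot x\in F(x,\kappa(x))\qquad x\in C_x. \tag{3}$$

**Definition 4.** (Solution) A *solution* to $\Sigma_\kappa$ is a locally absolutely continuous function $x$ on an interval $I\subset[0,\infty)$ containing $0$, such that $x(0)\in\operatorname{cl}(C_x)$, $x(t)\in C_x$ on $\operatorname{int}(I)$, and $\dot x(t)\in F(x(t),\kappa(x(t)))$ almost everywhere.

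If $C_x$ is closed, then by continuity $x(t)\in C_x$ for all $t\in I$.

## III. Safety Notions and Barrier Functions

Fix an initial set $X_o\subset C_x$, an unsafe set $X_u\subset\mathbb R^n$ disjoint from it, and a map $\mathcal U:C_x\rightrightarrows C_u$ of admissible inputs.

**Definition 5.** (Safety) The system $\Sigma_\kappa$ is *safe* if no solution that starts in $X_o$ meets $X_u$.

**Definition 6.** (Barrier function candidate) A *barrier function candidate* is a function $B:\mathbb R^n\to\mathbb R$ that is nonpositive on $X_o$ and positive on $X_u$.

For a locally Lipschitz candidate $B$, put

$$K:=\{x\in C_x:B(x)\le0\},$$

$$g(x,u):=\sup\{\langle\zeta,\eta\rangle:\zeta\in\partial_CB(x),\ \eta\in F(x,u)\},$$

$$D_0(x):=\{u\in\mathcal U(x):g(x,u)<0\},\qquad \bar D_0(x):=\{u\in\mathcal U(x):g(x,u)\le0\}. \tag{4}$$

Then $X_o\subset K$ and $K\cap X_u=\emptyset$. In [8], $B$ is called a CBF if $\inf_{u\in\mathcal U(x)}g(x,u)\le 0$ for all $x\in C_x\setminus\operatorname{int}(K)$ in some neighborhood of $\partial K$.

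The following assumptions are among those of [8]. Our proof of the main theorem uses only the first.

**Assumption 1.** The state set $C_x$ is closed.

**Assumption 2.** On $C$, the map $F$ has nonempty, compact, convex values and is upper semicontinuous.

**Assumption 3.** The map $\mathcal U$ has nonempty, closed, convex values and is lower semicontinuous.

**Assumption 4.** For $x\in C_x$, $u_1,u_2\in\mathcal U(x)$, and $\theta\in[0,1]$,

$$F(x,\theta u_1+(1-\theta)u_2)\subset\theta F(x,u_1)+(1-\theta)F(x,u_2).$$

## IV. Conditions for Safety

Safety requires no regularity of the dynamics or of the feedback.

**Lemma 1.** *Let Assumption 1 hold, let $B$ be a locally Lipschitz barrier function candidate, and let $\kappa:C_x\to C_u$ be any function. Suppose that, for some open set $N\supset\partial K$,*

$$g(x,\kappa(x))\le0\qquad\forall x\in(N\setminus K)\cap C_x. \tag{5}$$

*Then solutions to $\Sigma_\kappa$ that start in $K$ remain in $K$. In particular, $\Sigma_\kappa$ is safe.*

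*Proof.* Suppose that a solution has $x(0)\in K$ and $x(T)\notin K$. Let $s$ be the last time in $[0,T]$ at which it lies in the closed set $K$. Then $x(s)\in\partial K$. After moving $T$ closer to $s$, we have $x(t)\in(N\setminus K)\cap C_x$ for all $t\in(s,T]$.

Since $B$ is locally Lipschitz, $B\circ x$ is absolutely continuous on $[s,T]$, and $B(x(t+h))=B(x(t)+h\dot x(t))+o(h)$ wherever $\dot x(t)$ exists. Hence, by Fact A.1 and (5), for almost all $t\in(s,T)$,

$$
\begin{aligned}
\frac{d}{dt}B(x(t))&=\lim_{h\downarrow0}\frac{B(x(t)+h\dot x(t))-B(x(t))}{h}\\
&\le\max_{\zeta\in\partial_CB(x(t))}\langle\zeta,\dot x(t)\rangle\le g\big(x(t),\kappa(x(t))\big)\le0 .
\end{aligned}
$$

Thus $B(x(T))\le B(x(s))\le0$, which contradicts $x(T)\in C_x\setminus K$. ∎

Lemma 1 also gives the existence result of [8]. A reader interested only in the main theorem can go directly to Section V.

**Theorem 1.** *Let Assumptions 1–4 hold, and let $B$ be a locally Lipschitz barrier function candidate with $D_0(x)\neq\emptyset$ for each $x\in\partial K$. Then $\mathcal U$ has a continuous selection $\kappa$ for which $\Sigma_\kappa$ is safe.*

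*Proof.* Assumption 4 makes $g(x,\cdot)$ convex on $\mathcal U(x)$. The function $g$ is also upper semicontinuous. Indeed, if $F(x,u)$ and $\partial_CB(x)$ lie in $M\mathbb B$ and $\varepsilon>0$, then Assumption 2 and Fact A.1 give $g\le g(x,u)+2M\varepsilon+\varepsilon^2$ near $(x,u)$.

For each $z\in C_x$, use Fact A.3 to choose a continuous selection $\kappa_z$ of $\mathcal U$, with $\kappa_z(z)\in D_0(z)$ if $z\in\partial K$. The set

$$V_z:=(C_x\setminus\partial K)\cup\{x\in C_x:g(x,\kappa_z(x))<0\}$$

is open in $C_x$ and contains $z$. Take a locally finite partition of unity $\{\rho_z\}$ subordinate to $\{V_z\}$. Then $\kappa:=\sum_z\rho_z\kappa_z$ is a continuous selection of $\mathcal U$, and

$$g(x,\kappa(x))\le\sum_z\rho_z(x)\,g(x,\kappa_z(x))<0\qquad\forall x\in\partial K.$$

By upper semicontinuity, $g(x,\kappa(x))<0$ on a neighborhood of $\partial K$ in $C_x$, so Lemma 1 applies. ∎

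## V. Continuity of the Optimal Solution

The next proof is the core of the paper.

**Lemma 2.** *Let $\mathcal L:\mathbb R^n\times\mathbb R^m\to\mathbb R$ be continuous, and convex in $u$. Let $D:C_x\rightrightarrows\mathbb R^m$ be continuous with nonempty convex values. If (2) has exactly one solution $\kappa^*(x)$ for each $x\in C_x$, then $\kappa^*$ is continuous on $C_x$.*

*Proof.* Let $x_k\to x$ in $C_x$, and write $u_k:=\kappa^*(x_k)$ and $u:=\kappa^*(x)$. By lower semicontinuity, choose $v_k\in D(x_k)$ with $v_k\to u$. Set

$$w_k:=v_k+\frac{u_k-v_k}{1+|u_k-v_k|}. \tag{6}$$

This point lies on the segment from $v_k$ to the minimizer $u_k$, so convexity gives

$$w_k\in D(x_k),\qquad \mathcal L(x_k,w_k)\le\mathcal L(x_k,v_k). \tag{7}$$

The sequence $(w_k)$ is bounded because $|w_k-v_k|<1$. If $w$ is any of its cluster points, then (7), outer semicontinuity of $D$, and continuity of $\mathcal L$ give $w\in D(x)$ and $\mathcal L(x,w)\le\mathcal L(x,u)$. Uniqueness forces $w=u$. Hence $w_k\to u$, and by (6),

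$$|u_k-v_k|=\frac{|w_k-v_k|}{1-|w_k-v_k|}\to0 .$$

Therefore $u_k\to u$. ∎

**Remark 1.** The map $y\mapsto y/(1+|y|)$ used in (6) has three relevant properties. It moves $y$ along the segment $[0,y]$, which gives (7). It has bounded range, which supplies cluster points. It has a continuous inverse on that range, which carries convergence back to the minimizers. No bound on $(u_k)$ is therefore needed in advance, and the boundedness hypotheses below serve only to produce a minimizer at each fixed state.

## VI. Continuity of the Optimal Safe Control Law

### A. The Main Theorem

**Theorem 2.** *Let Assumption 1 hold, and let $B$ be a locally Lipschitz barrier function candidate. Suppose that $\widetilde{\mathcal U}:C_x\rightrightarrows C_u$ and $\mathcal L:\mathbb R^n\times\mathbb R^m\to\mathbb R$ satisfy the following:*

1. *$\widetilde{\mathcal U}$ is continuous, and each $\widetilde{\mathcal U}(x)$ is a nonempty, closed, convex subset of $\mathcal U(x)$.*
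2. *For some open set $N\supset\partial K$, we have $\widetilde{\mathcal U}(x)\subset\bar D_0(x)$ for all $x\in(N\setminus K)\cap C_x$.*
3. *$\mathcal L$ is strictly convex in $u$, and is either convex in $x$ or jointly continuous.*
4. *For each $x\in C_x$, either $\mathcal L(x,\cdot)$ is sublevel bounded or $\widetilde{\mathcal U}(x)$ is bounded.*

*Then*

$$\kappa^*(x):=\operatorname*{arg\,min}_{u\in\widetilde{\mathcal U}(x)}\ \mathcal L(x,u)$$

*is a single-valued selection of $\mathcal U$, it is continuous on all of $C_x$, and $\Sigma_{\kappa^*}$ is safe.*

*Proof.* By item 3 and Fact A.2, $\mathcal L$ is continuous. Fix $x\in C_x$ and $v\in\widetilde{\mathcal U}(x)$. By items 1 and 4, the set $\{u\in\widetilde{\mathcal U}(x):\mathcal L(x,u)\le\mathcal L(x,v)\}$ is nonempty and compact, so a minimizer exists. It is unique by strict convexity. Lemma 2 with $D=\widetilde{\mathcal U}$ now gives continuity. By item 2, $\kappa^*$ satisfies (5), and Lemma 1 gives safety. ∎

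**Remark 2.** Theorem 2 contains [8, Theorem 2]. The hypotheses of that result correspond to ours as follows.

- It takes $C$ closed and $B$ a locally Lipschitz CBF. This gives Assumption 1 and our condition on $B$.
- It imposes item 1.
- It requires $\widetilde{\mathcal U}\subset\bar D_0$ on $\operatorname{cl}((N\setminus K)\cap C_x)$ for an open neighborhood $N$ of $K$. This gives item 2.
- Its cost is real valued, proper, lower semicontinuous, convex in both arguments, and strictly convex in $u$. This gives item 3, whether convexity is meant jointly or separately.
- It asks that one of the two alternatives in item 4 hold throughout.

Its remaining hypotheses are not needed. They are Assumptions 2–4, outer semicontinuity of $\mathcal U$, convexity of $g$ in $u$, and nonemptiness of $D_0$ near $\partial K$. Its conclusion is safety together with continuity on $\operatorname{int}(C_x)$.

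### B. Two Examples

The first example shows where the argument of [8] breaks down.

**Example 1.** Let $n=m=1$, $C_x=C_u=\mathcal U(x)=\mathbb R$, $X_o=(-\infty,0]$, $X_u=(0,\infty)$, and

$$F(x,u)=\{u\},\quad B(x)=x,\quad \mathcal L(x,u)=u^2,\quad \widetilde{\mathcal U}(x)=(-\infty,\sin x-2].$$

Here $g(x,u)=u$, and every hypothesis of [8, Theorem 2] holds. The proof of [8, Lemma 3] asserts that the function equal to $\mathcal L$ on the graph of $\widetilde{\mathcal U}$ and to $+\infty$ elsewhere is convex. In this example it is not, because the graph is not convex. Our proof uses convexity only within each set $\widetilde{\mathcal U}(x)$, so it applies. The feedback is $\kappa^*(x)=\sin x-2$.

The second example concerns the symbol $\bar D_0$. In [8] it is defined as in (4) and is also identified with $\operatorname{cl}(D_0(x))$. The two sets can differ, and (4) is the reading under which the theorem is true.

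**Example 2.** Keep $C_x$, $X_o$, $X_u$, $B$, and $\mathcal L$ from Example 1. Let $C_u=\mathcal U(x)=[0,1]$, $F(x,0)=[-1,1]$, and $F(x,u)=\{-1\}$ for $u>0$. Assumptions 1–4 hold, and $D_0(x)=\bar D_0(x)=(0,1]$. Minimizing over $\operatorname{cl}(D_0(x))=[0,1]$ would give $\kappa^*\equiv0$, which admits the unsafe solution $x(t)=t$.

## VII. Conclusion

The optimal safety theorem of [8] follows from two short and independent arguments. The damped point (6) turns uniqueness of the minimizer into continuity of the feedback, and the barrier inequality prevents solutions from leaving $K$. Under the hypotheses of Theorem 2, they give safety for arbitrary $F$ and continuity on the whole state set.

## Appendix

**Fact A.1.** ([15, Propositions 2.1.2 and 2.1.5, Theorem 2.5.1]) If $B:\mathbb R^n\to\mathbb R$ is locally Lipschitz, then $\partial_CB$ is upper semicontinuous with nonempty compact values, and

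$$\limsup_{y\to x,\ h\downarrow0}\frac{B(y+h\eta)-B(y)}{h}=\max_{\zeta\in\partial_CB(x)}\langle\zeta,\eta\rangle\qquad\forall x,\eta\in\mathbb R^n.$$

**Fact A.2.** ([16, Corollary 10.1.1 and Theorem 10.7]) A real-valued function on $\mathbb R^n\times\mathbb R^m$ that is convex in each of its two arguments is continuous.

**Fact A.3.** (Michael [17]; used only in Theorem 1) Let $X\subset\mathbb R^n$ be closed, and let $\Phi:X\rightrightarrows\mathbb R^m$ be lower semicontinuous with nonempty, closed, convex values. Given $z\in X$ and $u\in\Phi(z)$, there is a continuous $\phi:X\to\mathbb R^m$ with $\phi(z)=u$ and $\phi(x)\in\Phi(x)$ for all $x\in X$.
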